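# The Price of Per-Player Bandwidth: Directed Planted Clique Takes $n/k$ Rounds of Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players holds one row of a random directed graph, in which a $k$-clique may have been planted. How many bits must a player be allowed to broadcast before the clique can be detected? A sampling protocol succeeds with about $n/k$ bits. We prove that this is optimal up to a factor $e^{O(\sqrt{\log n})}$, for all $k\le \sqrt n/e^{O(\sqrt{\log n})}$ and under unrestricted interaction. This settles, up to that factor, the round complexity of directed planted clique in the broadcast congested clique. It does the same for the matrix-vector query complexity of detecting a planted biclique.

No bound on total communication can give these results, because about $n/k^2$ bits per player suffice on average. We instead build on an argument that Banerjee, Hegde and Massoulié developed for per-user constraints in private learning. While no player has leaked much, the posterior of the clique is *spread*. While the posterior is spread, no player can align its messages with the clique.

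## 1 Introduction

Planted clique is the standard example of a structure that is present in random data but appears hard to find. Its hardness below $k=\sqrt n$ is only conjectured for polynomial-time algorithms, so there is much interest in models where it can be proved. Chen and Grossman [CG19] raised the question for the *broadcast congested clique*. There, each of $n$ players knows the arcs leaving one vertex, and in each round every player announces one bit. Local computation is free.

For $\log n\ll k\ll\sqrt n$, the best known protocol publishes the subgraph on about $n/k$ vertices, which takes about $n/k$ rounds. Chen and Grossman proved that polynomially many rounds are needed when $k\le n^{1/4-\varepsilon}$, leaving the true round complexity open. Two obstacles stand in the way of a tight bound:

1. With a budget close to $n/k$, the players together may send far more bits than detection requires. A proof has to use the limit on each individual player.
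2. The transcript may then carry polynomially many bits of information about the clique. The posterior is far from the prior, and the players can adapt to it over polynomially many rounds.

We overcome both obstacles, and show that sampling is essentially optimal.

### 1.1 Our Results

The lower bound holds on a blackboard, where players speak in any adaptive order. The only restriction is the number of bits that each one writes.

**Informal Theorem 1 (Theorem 8, Corollary 9).** *For $4\log_2 n\le k\le n^{1/2-\varepsilon}$, detecting a directed planted $k$-clique takes $n^{1\pm o(1)}/k$ rounds of broadcast.*

Consider $k=n^{0.49}$, and ignore logarithms. In the sampling protocol, $n^{0.51}$ players send $n^{0.51}$ bits each, which is only $n^{0.02}$ bits per player on average. One might hope to share this load among all the players. The theorem rules this out: even $n^{0.5}$ bits from every player give vanishing advantage.

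The theorem also exhibits a jump. Once $k/\sqrt n\to\infty$, one round suffices, since each player can announce whether its out-degree exceeds the median. The complexity therefore falls from $n^{1/2-o(1)}$ rounds to a single round within an $n^{o(1)}$ factor of $k=\sqrt n$.

The second result concerns algorithms that see a matrix $M$ only through products $Mx$. For detecting a planted $k\times k$ biclique, Rashtchian, Woodruff, Ye and Zhu [RWYZ21, Table 1] left a gap between $\tilde\Omega(n/k^4)$ and $\tilde O(n/k)$ queries.

**Informal Theorem 2 (Corollary 10).** *For $k\le n^{1/2-\varepsilon}$, detecting a planted $k\times k$ biclique requires $n^{1-o(1)}/k$ adaptive matrix-vector queries.*

**Techniques:** The plan comes from Banerjee, Hegde and Massoulié [BHM12]. They showed that a per-user information limit can be polynomially more restrictive than the same limit on average, because a user's channel is *mismatched* with the hidden structure. Their main lemma bounds leakage through the overlap of two independent replicas. For adaptive queries they use an induction. Past leakage bounds the posterior variance of a linear statistic, and that variance bounds the next leak.

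We keep this loop but change both halves, since an induction that loses something at each step cannot last $n/k$ rounds. First, we use $\log^2n$ replicas to show that the posterior is spread. The clique then behaves like an arbitrary subset of a slightly larger random set (Section 3). Second, we bound the variance of a player's linear statistic once, over all of its messages together (Section 4). A hybrid argument passes from this statistic to the player's full likelihood ratio (Section 5).

### 1.2 Related Work

**Planted problems under broadcast:** The closest work is [CG19], from which we take the model and the idea of conditioning on the clique to make the rows independent. Garg, Hastings, Pabbaraju and Sharan [GHPS26] exclude $n^{o(1)}$-round protocols for planted bicliques of size up to $n^{1/3-\varepsilon}$. Our bound covers both problems, extends the range to $n^{1/2-o(1)}$, and has the optimal exponent throughout.

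**Query models:** Rácz and Schiffer [RS20] analyze the sampling algorithm, and show that $\tilde\Theta(n^2/k^2)$ edge queries are necessary and sufficient. The bound $\tilde\Theta(n/k)$ for matrix-vector queries is proved in [RWYZ21] for *finding* a biclique. That proof reveals all but one of the planted vertices, so it does not apply to detection. Truncated likelihood ratios are used for adaptive matrix-vector lower bounds in [SER18].

**Spread measures and decompositions:** The spread lemma is due to [ALWZ21, FKNP21], and [MNSZ22] interprets it through planted models. The greedy partition in Section 4 is modeled on the density-restoring partition of [GPW17]. Its potential pays entropy to remove correlations, in the spirit of [Eld20].

## 2 Preliminaries

### 2.1 The Directed Planted Clique Model

Player $v\in[n]$ holds $X_v\in\{\pm1\}^{[n]\setminus v}$, where $+1$ denotes an arc. Under the null law $\mathbb P_0$, all entries are independent and uniform. Under the planted law $\mathbb P_1$, a random $k$-set $C$ is drawn, and $X_v$ is reset to $+1$ on $C\setminus v$ for every $v\in C$.

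Put $p=k/n$. We allow any prior on $k$-sets such that
$$\mathbb P(S'\subseteq C\mid S\subseteq C)\le p^{|S'|}\quad\text{for disjoint }S,S'.\tag{1}$$
The uniform prior is an example. Expanding $\lambda^{|B|}=\sum_{S'\subseteq B}(\lambda-1)^{|S'|}$ shows that, for $\lambda\ge1$ and any fixed set $U$,
$$\mathbb E\big[\lambda^{|(C\setminus S)\cap U|}\mid S\subseteq C\big]\le(1+\lambda p)^{|U|}.\tag{2}$$

### 2.2 Broadcast Protocols

At each step, the transcript determines a player, who writes one bit. Each player writes at most $r$ bits. By fixing all coins and padding, we may assume that the protocol is deterministic and that each player writes exactly $r$ bits. Let $\pi_s$ be the first $s$ bits, and let $\pi=\pi_{nr}$.

The inputs consistent with $\pi_s$ form a product set $\prod_vA_v(\pi_s)$, and a step changes only the speaker's factor. For $v\in C$, define the *leakage* of $v$ as
$$f_v(C,\pi_s)=2^{k-1}\,\frac{|\{x\in A_v(\pi_s):x=+1\text{ on }C\setminus v\}|}{|A_v(\pi_s)|}.$$
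Suppose the rows are independent, and some rows $v$ are planted on sets $C_v\ni v$, which need not be equal. Then the likelihood ratio of $\pi_s$ with respect to $\mathbb P_0$ is the product of the corresponding $f_v(C_v,\pi_s)$.

### 2.3 Preliminaries from Probability

Write $\langle S\rangle$ for the family of supersets of $S$. The following is the spread-measure form of [FKNP21, Theorem 1.1].

**Lemma 1 (Spread lemma).** *There is an absolute constant $c_0$ with the following property. Let $\nu$ be a probability measure on subsets of a set of size at most $n$, with $\nu(\langle S\rangle)\le\theta^{|S|}$ for all $S$. Let $W$ contain each element independently with probability $c_0\theta\ln n\le1$. Then $W$ contains a member of the support of $\nu$ with probability at least $1/2$.*

Throughout, $n$ is large and
$$K=e^{\sqrt{\ln n}},\quad \gamma=1/K,\quad L=\lceil\ln^2n\rceil,\quad k\le\sqrt n/K^5,\quad r=\lfloor n/(kK^{10})\rfloor .$$
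We also set $\kappa=4Kp$, $q=2c_0\kappa\ln n$ and $R=rK^3$. We write $a\lesssim b$ for $a\le(\ln n)^{O(1)}b$, with an absolute exponent. These choices give
$$k\le r,\qquad L\le r,\qquad q\sqrt n\lesssim\gamma,\qquad qR\lesssim\gamma^2.\tag{3}$$

A probability is *negligible* if it is $n^{-\omega(1)}$, uniformly in all other choices. A statement holds *w.o.p.* (with overwhelming probability) if it fails with negligible probability. It holds *w.o.p. on* an event if the probability that the event occurs and the statement fails is negligible. We take union bounds over polynomially many statements without comment. By Markov's inequality, the conditional probability of a negligible event is negligible w.o.p.

We use three standard inequalities. Here $\|H\|$ is the operator norm.

- **Entropy.** If $A\subseteq\{\pm1\}^m$ has density $e^{-D}$, then its mean $b$ satisfies $\|b\|_2^2\le2D$. This follows from subadditivity of entropy and Pinsker's inequality.
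- **Bernstein–Freedman** [Fre75]. Consider a martingale that starts at $0$ and has increments bounded by $a$. W.o.p. on the event that its conditional variances sum to at most $\sigma^2$, its maximum modulus is $\lesssim\sigma+a$. For sums of independent centered variables, the same bound holds for the $L$-th moment norm.
- **Hanson–Wright** [RV13, proof of Theorem 1.1]. There is an absolute $c>0$ such that $\ln\mathbb E e^{\lambda Y^\top HY}\le\lambda^2\|H\|_F^2/c$ whenever $Y$ is uniform on the cube, $H$ is symmetric with zero diagonal, and $0\le\lambda\le c/\|H\|$.

We also need a variant of Garsia's energy inequality [Gar73], proved in Appendix B.

**Lemma 2.** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{r+1}$ be a filtration. For $0\le j\le r$, let $\Phi_j$ be $\mathcal F_{j+1}$-measurable with $|\Phi_j|\le n^5$. Suppose that $a_j:=\mathbb E[\Phi_j-\Phi_{j-1}\mid\mathcal F_j]\ge0$, and that w.o.p. $\max_j|\Phi_j|\le\theta$, where $\theta\ge1/n$. Then w.o.p. $\sum_ja_j\le9L\theta$.*

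## 3 The Posterior of the Clique: Bounds from Replica Overlaps

In Sections 3–5 we fix a player $u$ with $\mathbb P(u\in C)>0$. Put $V=[n]\setminus u$, $X=X_u$ and $Z=C\setminus u$, and let $z$ be the indicator vector of $Z$. Vectors and matrices indexed by subsets of $V$ are extended by zeros.

For $T\subseteq V$, define a hybrid law $\mathbb P^T$ as follows. Draw $C$ conditioned on $u\in C$. Plant the rows $v\in Z$ as usual, but reset $X$ to $+1$ only on $Z\cap T$. In particular, $\mathbb P^V=\mathbb P_1(\cdot\mid u\in C)$. The other players are *quiet* up to time $s$ on the event
$$\mathcal Q_s=\{f_v(C,\pi_{s'})\le K\text{ for all }v\in Z,\ s'\le s\}.$$
Write $\mathcal Q=\mathcal Q_{nr}$. We first show that quiet players leave the clique spread, even to an observer who knows all of $X$.

**Lemma 3.** *Fix $T$ and $s$. There is a measure $\nu$ on subsets of $V$, determined by $(X,\pi_s)$, such that*
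$$\mathbb P^T(\mathcal Q_s,\ Z\in\mathcal B)=\mathbb E_0\,\nu(\mathcal B)$$
*for every family $\mathcal B$ determined by $(X,\pi_s)$. Call $\nu$ spread if $\nu(\langle S\rangle)\le\kappa^{|S|}$ for all nonempty $S$. The outcomes at which $\nu$ is not spread contribute a negligible amount to this expectation.*

*Proof.* Given $C$, the likelihood ratio of $(X,\pi_s)$ is $\prod_{v\in Z}h_v(C)$, where
$$h_v(C)=f_v(C,\pi_s)\big(1+X(v)\mathbf 1\{v\in T\}\big).$$
Let $\ell_C=\mathbf 1_{\mathcal Q_s}\prod_{v\in Z}h_v(C)$, and let $\nu$ give $Z$ the mass $\mathbb P(C\mid u\in C)\,\ell_C$. The identity follows.

Take replicas $C_1,\dots,C_L$, and consider $\prod_i\ell_{C_i}$. For each $v\in\bigcup_iZ_i$, keep the factor $h_v$ of the first replica that contains $v$. Bound every other factor by $2K$, using quietness. The kept factors form the likelihood ratio of a law with independent rows, so their product has mean one. Hence
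$$\mathbb E_0\prod_i\ell_{C_i}\le\prod_i(2K)^{|Z_i\cap(Z_1\cup\dots\cup Z_{i-1})|}.$$
Draw the replicas independently, conditioned to contain $S\cup\{u\}$, and apply (2) to each in turn. This gives
$$\mathbb E_0\,\nu(\langle S\rangle)^L\le(2Kp)^{L|S|}(1+2Kp)^{kL^2}\le2(\kappa/2)^{L|S|},$$
since $Kpk\le K^{-9}$. So $\nu$ fails to be spread with probability at most $\sum_{j\ge1}2n^j2^{-Lj}$, which is negligible. The case $S=\emptyset$ bounds the second moment of the total mass of $\nu$ by $2$. The Cauchy–Schwarz inequality completes the proof. ∎

The next lemma is our form of channel mismatch. It limits how well anything computed from $(X,\pi_s)$ can be aligned with $z$. Let $\xi\in\{0,\pm1\}^V$ have independent symmetric entries, each nonzero with probability $q$.

**Lemma 4.** *Fix $T$ and $s$. Let a seminorm $N$ on $\mathbb R^V$, a vector $a$, a symmetric zero-diagonal matrix $H$ and a set $U$ be determined by $(X,\pi_s)$. Let $h$ be the largest Euclidean norm of a row of $H$. Under $\mathbb P^T$, w.o.p. on $\mathcal Q_s$:*

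(a) $N(z)\lesssim\max_vN(e_v)+q\max_{\|y\|_\infty\le1}N(y)+\mathbb E_\xi N(\xi)$;

(b) $\sum_{v\in Z}|a_v|\lesssim\|a\|_\infty+q\|a\|_1$;

(c) $|z^\top Hz|\lesssim h+q^2n\|H\|+q^{3/2}\sqrt n\,\|H\|_F$.

*Moreover, for fixed $m$ and integer $j\ge1$:*

(d) $\mathbb P^T(\mathcal Q_s,\ |U|\le m,\ |Z\cap U|\ge j)\le(\kappa m)^j+n^{-\omega(1)}$.

*Proof.* Part (d) follows from Lemma 3 by summing over the $j$-subsets of $U$.

For the other parts, let $W$ contain each element of $V$ independently with probability $q$. Given a set function $\Gamma\ge0$ determined by $(X,\pi_s)$, put
$$\Gamma^*=\max_{|S|\le L}\ \mathbb E_W\max_{B\subseteq S\cup W}\Gamma(B),\qquad\mathcal B=\{B:\Gamma(B)>3\Gamma^*\}.$$
We claim that $\alpha:=\nu(\mathcal B)\le2^{-L}$ whenever $\nu$ is spread. Suppose not, and take an inclusion-maximal $S$ with $\nu(\mathcal B\cap\langle S\rangle)\ge\alpha(2\kappa)^{|S|}$. Since $\nu$ is spread, $|S|<L$. Draw $B$ from $\nu$ conditioned on $\mathcal B\cap\langle S\rangle$. By maximality, the law of $B\setminus S$ satisfies Lemma 1 with $\theta=2\kappa$. So $S\cup W$ contains a member of $\mathcal B$ with probability at least $1/2$. But Markov's inequality bounds this probability by $1/3$, which proves the claim.

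By Lemma 3, $\Gamma(Z)\le3\Gamma^*$ w.o.p. on $\mathcal Q_s$. Appendix A bounds $\Gamma^*$ for $\Gamma(B)=N(1_B)$ and for $\Gamma(B)=|1_B^\top H1_B|$, which gives (a) and (c). Part (b) is (a) with $N(y)=\sum_v|a_vy_v|$. ∎

## 4 Leakage of a Single Player: The Linear Term

For $v\notin T$, let $b^{(T)}_v$ be the mean of $x_v$ over the section $\{x\in A_u(\pi):x_T=X_T\}$. Let $\varphi$ clip a real number to $[-\gamma,\gamma]$, and define
$$\Lambda^{(T)}=\sum_{v\in Z\setminus T}\varphi\big(b^{(T)}_v\big).$$
A player with $r$ bits can bias every coordinate by about $\sqrt{r/n}$. Without cancellation, $\Lambda^{(T)}$ could therefore be of order $k\sqrt{r/n}$, which may be polynomially large. This section shows that the terms do cancel.

### 4.1 Stable States

Let $I=V\setminus T$. A *state* $(A,P)$ consists of a nonempty set $A\subseteq\{\pm1\}^I$ and a set $P\subseteq I$ of *pinned* coordinates, each of which is constant on $A$. Let $b$ be the mean of $A$, and let $H$ be the off-diagonal part of its covariance matrix. Define
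$$D=\ln\big(2^{|I\setminus P|}/|A|\big),\qquad\Psi(A,P)=4D+\gamma^2|P|-\|b_{I\setminus P}\|_2^2 .$$
The entropy inequality gives
$$\Psi\ge2D+\gamma^2|P|\ge\|b_{I\setminus P}\|_2^2+\gamma^2|P|.\tag{4}$$
A state $(A',P')$ *refines* $(A,P)$ if $A'\subseteq A$ and $P'\supseteq P$. A state is *stable* if no refinement has smaller $\Psi$. The full cube with no pins has $\Psi=0$, so it is stable.

**Lemma 5.** *Let $(A,P)$ be stable, and let $Y$ be uniform on $A$.*

(i) *For unit vectors $y$ and $t>0$, $\ \mathbb P(\langle y,Y-b\rangle\ge t)\le e^{1-t^2/4}$.*

(ii) *Every row of $H$ has norm at most $\gamma$, and $|b_v|\le\gamma$ for $v\notin P$.*

(iii) *$\|H\|\le22$ and $\|H\|_F^2=O(\Psi)$.*

(iv) *For nonempty $E\subseteq A$, $\ \Psi(E,P)\le\Psi(A,P)+4\ln(e|A|/|E|)$.*

The proof is in Appendix B.

### 4.2 Cancellation under Adaptive Messages

**Proposition 6.** *For every $T$, under $\mathbb P^T$, w.o.p. on $\mathcal Q$ we have $|\Lambda^{(T)}|\lesssim\sqrt\gamma$.*

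*Proof.* Under $\mathbb P^T$, the vector $Y=X_I$ is uniform and independent of $C$, $X_T$ and the other rows. For the analysis, we refine each message of $u$ so that what is known about $Y$ is always a stable state.

**Step 1: Refining the messages.** Let $s_j$ be the number of bits written before the $j$-th bit of $u$. Start from the full cube $(A_0,\emptyset)$. Given $X_T$ and $\pi_{s_j}$, the $j$-th bit of $u$ splits $A_{j-1}$ into two parts. Partition each part greedily, as follows. While the remainder $E$ is nonempty, choose a refinement of $(E,P_{j-1})$ that minimizes $\Psi$, breaking ties by a fixed rule, and remove its points from $E$. Each chosen state is stable. Let $(A_j,P_j)$ be the one containing $Y$, with associated quantities $b_j,H_j,\Psi_j$.

Let $\mathcal F_j$ be generated by $C$, $X_T$, $\pi_{s_j}$ and states $0,\dots,j-1$, where $s_{r+1}=nr$. Given $\mathcal F_j$, the vector $Y$ is uniform on $A_{j-1}$. Indeed, once the other rows are also fixed, $A_{j-1}$ is exactly the set of values of $Y$ that produce this history.

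State $j$ and its conditional law given $\mathcal F_j$ are both determined by $(X,\pi_{s_j})$, without reference to $C$. A union bound over the value of $s_j$ therefore lets us apply Lemma 4 to them on $\mathcal Q_{s_j}$.

Pieces chosen while $|E|\le e^{-L}|A_{j-1}|$ have total conditional probability at most $2e^{-L}$. For every other piece, Lemma 5(iv) gives $\Psi_j\le\Psi_{j-1}+8L$. Together with (4), this shows that w.o.p., for all $j$,
$$\Psi_j\le8Lr,\qquad|P_j|\lesssim rK^2,\qquad\|b_j\|_2^2\lesssim rK^2.\tag{5}$$

The increments $\Delta_j=b_j-b_{j-1}$ are martingale differences. Put $w_j(v)=\mathbb E[\Delta_j(v)^2\mid\mathcal F_j]$, and define the decreasing sets of *active* coordinates
$$J_j=\Big\{v\in I:\sum_{i\le j}w_i(v)\le\gamma\Big\}.$$
Lemma 2 with $\Phi_j=\|b_j\|_2^2$ gives, w.o.p.,
$$\sum_j\|w_j\|_1\lesssim rK^2,\qquad\text{and hence}\qquad|I\setminus J_r|\lesssim R.\tag{6}$$

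**Step 2: Bounding the total variance.** Let $Z_j=Z\cap J_j$ if $\mathcal Q_{s_j}$ holds, and $Z_j=\emptyset$ otherwise. This set is $\mathcal F_j$-measurable, so $\delta_j=\sum_{v\in Z_j}\Delta_j(v)$ is a martingale difference. We claim that w.o.p.
$$\sum_j\mathbb E[\delta_j^2\mid\mathcal F_j]\lesssim\gamma.\tag{7}$$
By the law of total covariance, the off-diagonal part of $\mathbb E[\Delta_j\Delta_j^\top\mid\mathcal F_j]$ is $\mathbb E[H_{j-1}-H_j\mid\mathcal F_j]$. Thus $\mathbb E[\delta_j^2\mid\mathcal F_j]=\mathbb E[\Phi_j-\Phi_{j-1}\mid\mathcal F_j]$, where now
$$\Phi_j=\sum_{i\le j}\sum_{v\in Z_i}w_i(v)-\sum_{i\le j}\sum_{v,v'\in Z_i}(H_i-H_{i-1})(v,v').$$
By Lemma 2, it suffices to show that $|\Phi_j|\lesssim\gamma$ w.o.p. We may work on $\mathcal Q_{s_j}$, since otherwise $\Phi_j=\Phi_{j-1}$.

The first sum is $\sum_{v\in Z}a_v$ with $a_v=\sum_{i\le j}w_i(v)\mathbf 1\{v\in J_i\}$. Here $\|a\|_\infty\le\gamma$, and $\|a\|_1\lesssim R$ by (6). Lemma 4(b) and (3) bound this sum by $\lesssim\gamma$.

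For the second sum, let $\tau(v)$ be the last $i\le j$ with $v\in J_i$, or $0$ if there is none. Since $H_0=0$, the sum telescopes to
$$\sum_{v,v'\in Z\cap I}H_{\min(\tau(v),\tau(v'))}(v,v').$$
The pairs inside $J_j$ give the quadratic form of a principal submatrix of $H_j$. By Lemma 4(c), Lemma 5 and (5), its modulus is
$$\lesssim\gamma+q^2n+q\sqrt n\sqrt{qr}\lesssim\gamma .$$
The remaining pairs contribute at most
$$2\sum_{v\in(Z\cap I)\setminus J_j}\ \sum_{v'\in Z}|H_{\tau(v)}(v,v')|.$$
By Lemma 4(b) and (6), the outer sum has $\lesssim1+qR\lesssim1$ terms. Applying Lemma 4(b) to every row of every $H_i$ with $i\le j$ bounds each inner sum by $\lesssim\gamma+q\gamma\sqrt n\lesssim\gamma$. This proves (7).

**Step 3: Bounding the jumps.** Let $\Delta_j^\circ$ be the restriction of $\Delta_j$ to $J_j\setminus P_j$ if $\Psi_{j-1},\Psi_j\le8Lr$, and let it be zero otherwise. By Lemma 5(ii) and (4), $\|\Delta^\circ_j\|_\infty\le2\gamma$ and $\|\Delta_j^\circ\|_2^2\lesssim r$. Consider the seminorm
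$$N_j(y)=\mathbb E\big[|\langle y,\Delta_j^\circ\rangle|^L\mid\mathcal F_j\big]^{1/L},$$
which is determined by $(X,\pi_{s_j})$. We bound the three terms of Lemma 4(a).

- Clearly $N_j(e_v)\le2\gamma$.
- Let $\|y\|_\infty\le1$, and let $y'$ be its restriction to $J_j$. By Lemma 5(i) and conditional Jensen, $\langle y',\Delta_j\rangle$ has conditional $L$-th moment norm $\lesssim\sqrt n$. When $\Psi_j\le8Lr$, deleting the coordinates in $P_j$ changes it by at most $2|P_j|\lesssim R$. Hence $N_j(y)\lesssim\sqrt n+R$.
- Jensen's inequality, followed by Bernstein's inequality in $\xi$, gives $\mathbb E_\xi N_j(\xi)\lesssim\sqrt{qr}+\gamma$.

By (3), $N_j(z)\lesssim\gamma$ w.o.p. on $\mathcal Q_{s_j}$. Put $\delta^\circ_j=\langle z,\Delta^\circ_j\rangle$. Since $z$ is $\mathcal F_j$-measurable, Markov's inequality gives $|\delta_j^\circ|\le eN_j(z)$ except with probability $e^{-L}$. So w.o.p. on $\mathcal Q$, we have $|\delta^\circ_j|\lesssim\gamma$ for all $j$.

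**Step 4: Summing the increments.** Let $\bar\delta_j$ be $\delta_j$ clipped to $[-\sqrt\gamma,\sqrt\gamma]$. Then
$$|\mathbb E[\bar\delta_j\mid\mathcal F_j]|\le\mathbb E[\delta_j^2\mid\mathcal F_j]/\sqrt\gamma .$$
By (7) and Freedman's inequality, $|\sum_j\bar\delta_j|\lesssim\sqrt\gamma$ w.o.p.

Let $U=P_r\cup(I\setminus J_r)$. W.o.p. $|U|\lesssim R$, by (5) and (6). The rest of this step holds w.o.p. on $\mathcal Q$. Lemma 4(b) gives $|Z\cap U|\lesssim1$. Unless a coordinate of $Z$ becomes pinned at step $j$, we have $\delta_j=\delta_j^\circ$, and hence $\bar\delta_j=\delta_j^\circ$ by Step 3. There are $\lesssim1$ other steps, and at each of them $|\bar\delta_j-\delta^\circ_j|\le2\sqrt\gamma$. Thus $|\sum_j\delta_j^\circ|\lesssim\sqrt\gamma$.

For each $v$, the sum $\sum_j\Delta_j^\circ(v)$ telescopes to $b_i(v)$, where $i$ is the last index with $v\in J_i\setminus P_i$, or $0$ if there is none. This value has modulus at most $\gamma$, and it equals $b_r(v)$ when $v\notin U$. Therefore
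$$|\langle z,\,b_r1_{I\setminus U}\rangle|\lesssim\sqrt\gamma.\tag{8}$$

**Step 5: Removing the refinement.** Given $(C,X_T,\pi)$, the row $X$ is uniform on its section. So $b^{(T)}=\mathbb E[b_r\mid C,X_T,\pi]$. Let
$$b'=\mathbb E[b_r1_{I\setminus U}\mid C,X_T,\pi].$$
This is an average over the section, so it does not depend on $C$. Also $\|b'\|_\infty\le\gamma$. The event $\mathcal Q$ is determined by $(C,\pi)$. Taking conditional expectations in (8) and in $|U|\lesssim R$ shows that, w.o.p. on $\mathcal Q$,
$$|\langle z,b'\rangle|\lesssim\sqrt\gamma,\qquad\|b^{(T)}-b'\|_1\lesssim R.$$
Finally, $|\varphi(b^{(T)}_v)-b'_v|\le\min(2\gamma,|b^{(T)}_v-b'_v|)$. By Lemma 4(b), these differences sum over $Z$ to $\lesssim\gamma$. ∎

## 5 Leakage of a Single Player: The Likelihood Ratio

We now plant the row of $u$ one coordinate at a time, in random order. Proposition 6 controls the drift of the log-likelihood ratio along the way.

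**Proposition 7.** $\ \mathbb P^V\big(\mathcal Q,\ f_u(C,\pi)>K\big)\le n^{-3}$.

*Proof.* Let $v_1,\dots,v_m$ be an independent uniform ordering of $V$, where $m=n-1$. Define
$$T_i=\{v_1,\dots,v_i\},\qquad\beta_j=b^{(T_{j-1})}_{v_j},\qquad G_i=\prod_{j>i,\ v_j\in Z}(1+\beta_j).$$
The ordering is held fixed in the first two steps.

**Step 1: Two changes of measure.** Let $A^{(i)}=\{x\in A_u(\pi):x_{T_i}=X_{T_i}\}$. For $x\in A^{(i)}$ with $x=+1$ on $Z\setminus T_i$, the chain rule gives
$$\frac1{|A^{(i)}|}=\prod_{j>i}\frac{1+\beta_j(x)x_{v_j}}2=2^{-|Z\setminus T_i|}\,G_i(x)\,\omega_i(x),\tag{9}$$
where $\omega_i$ collects the factors with $v_j\notin Z$. Consider the procedure that sets coordinates in $Z$ to $+1$, samples the others from their conditional laws, and aborts on leaving $A^{(i)}$. It outputs $x$ with probability $\omega_i(x)$. Hence $\sum_x\omega_i(x)\le1$.

Under $\mathbb P^V$, given $(C,\pi)$, the row $X$ is uniform on the points of $A^{(0)}$ that equal $+1$ on $Z$. By (9), each such point has probability $G_0(x)\omega_0(x)/f_u$. So $G_0\le f_u/2$ has conditional probability at most $1/2$, and
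$$\mathbb P^V(\mathcal Q,\ f_u>K)\le2\,\mathbb P^V(\mathcal Q,\ G_0>K/2).\tag{10}$$

Next, for any event $\mathcal E$ determined by $(C,X_{T_i},\pi)$,
$$\mathbb P^V(\mathcal E,\ G_i\le K)\le K\,\mathbb P^{T_i}(\mathcal E).\tag{11}$$
To see this, fix $C$, $X_{T_i}$ and the other rows, whose joint law is the same on both sides. A consistent transcript has probability $2^{i-m}|A^{(i)}|$ under $\mathbb P^{T_i}$. Under $\mathbb P^V$, each point $x$ as in (9) has probability $2^{i-m+|Z\setminus T_i|}=2^{i-m}|A^{(i)}|G_i(x)\omega_i(x)$. Summing over the points with $G_i(x)\le K$ gives (11).

**Step 2: Bounding the biases.** Let $D_i=\ln(2^{m-i}/|A^{(i)}|)$. Given $X_{T_i}$ and the other rows, the transcript partitions $\{\pm1\}^{V\setminus T_i}$ into at most $2^r$ sections. Therefore $\mathbb P^{T_i}(D_i>3r)\le2^re^{-3r}\le e^{-2r}$.

Under $\mathbb P^\emptyset$, given $(C,\pi)$, the row $X$ is uniform on $A^{(0)}$, and $\prod_j(1+\beta_jX(v_j))=e^{D_0}$. Given also the earlier coordinates, $(1+\beta_jX(v_j))^{-1/2}$ has mean
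$$\tfrac12\big(\sqrt{1+\beta_j}+\sqrt{1-\beta_j}\big)\le e^{-\beta_j^2/8}.$$
So $\exp(\sum_j\beta_j^2/8-D_0/2)$ has mean at most one, and $\sum_j\beta_j^2>4D_0+16r$ has probability at most $e^{-2r}$.

For every $T$ we have $\mathbb P^V\le2^k\mathbb P^T$, and $k\le r$. Hence, w.o.p. under $\mathbb P^V$,
$$\|b^{(T_i)}\|_2^2\le6r\ \text{ for all }i,\qquad\sum_j\beta_j^2\le28r.\tag{12}$$

**Step 3: Using the random order.** Work under $\mathbb P^V$. Condition on $(C,X,\pi)$, and reveal the ordering one element at a time. The variable $\eta_j=\mathbf 1\{v_j\in Z\}\varphi(\beta_j)$ has conditional mean $\Lambda^{(T_{j-1})}/(m-j+1)$. Its conditional second moment is
$$\frac1{m-j+1}\sum_{v\in Z\setminus T_{j-1}}\varphi\big(b_v^{(T_{j-1})}\big)^2\lesssim\frac{\gamma^2}{m-j+1}.$$
This bound holds w.o.p. on $\mathcal Q$, by (12), (3) and Lemma 4(b) applied for each fixed ordering. By Freedman's inequality, w.o.p. on $\mathcal Q$, for all $i$,
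$$\Big|\sum_{j>i}\Big(\eta_j-\frac{\Lambda^{(T_{j-1})}}{m-j+1}\Big)\Big|\lesssim\gamma.\tag{13}$$
By Proposition 6 and (11), we also have, w.o.p. on $\mathcal Q$,
$$|\Lambda^{(T_j)}|\lesssim\sqrt\gamma\quad\text{for every }j\text{ with }G_j\le K.\tag{14}$$

Suppose that (12)–(14) hold and that $G_0>K/2$. Let $i$ be the largest index with $G_i>K/2$. Since $G_m=1$ and $G_i\le2G_{i+1}$, we have $G_j\le K$ for all $j\ge i$. Then (13) and (14) give $|\sum_{j>i}\eta_j|\lesssim\sqrt\gamma$. With $U=\{v_j:|\beta_j|>\gamma\}$, it follows that
$$\ln(K/2)<\ln G_i\le\sum_{j>i,\ v_j\in Z}\beta_j\le|Z\cap U|+o(1).$$
Thus $|Z\cap U|\ge\frac12\ln K$, while $|U|\le28rK^2$ by (12). For each fixed ordering, $U$ is determined by $(X,\pi)$. By Lemma 4(d), the probability that this happens together with $\mathcal Q$ is at most
$$(112K^{-7})^{\frac12\ln K}+n^{-\omega(1)}=n^{-7/2+o(1)}.$$
Now apply (10). ∎

## 6 Lower Bounds for Rounds and Queries

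Proposition 7 says that no player is likely to be the first to leak too much. This closes the induction.

**Theorem 8.** *Let $n$ be sufficiently large, $K=e^{\sqrt{\ln n}}$ and $k\le\sqrt n/K^5$, and let the prior satisfy (1). Consider any randomized blackboard protocol in which each player writes at most $n/(kK^{10})$ bits. The laws of its transcript under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $K^{-4}$.*

*Proof.* Let $\varepsilon$ be the $\mathbb P_1$-probability that $f_v(C,\pi_t)>K$ for some $v\in C$ and some $t$. At the first such time $t$, only the leakage of the speaker $u$ has changed. So the other players are quiet up to time $t$. For each fixed $u$ and $t$, apply Proposition 7 to the protocol that writes only constant bits after step $t$. This gives
$$\varepsilon\le\sum_u\mathbb P(u\in C)\cdot nr\cdot n^{-3}=kr/n^2\le1/n.$$

Define the truncated likelihood ratio
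$$\ell(\pi)=\mathbb E_C\prod_{v\in C}f_v(C,\pi)\,\mathbf 1\{f_v(C,\pi)\le K\}.$$
It is at most the true likelihood ratio, and $\mathbb E_0\ell\ge1-\varepsilon$. Take two replicas, and keep one factor for each player as in Lemma 3. By (2),
$$\mathbb E_0\ell^2\le\mathbb E\,K^{|C\cap C'|}\le(1+Kp)^k\le e^{K^{-9}}.$$
The total variation distance is therefore at most
$$\tfrac12\Big(\varepsilon+\sqrt{e^{K^{-9}}-1+2\varepsilon}\Big)\le K^{-4}.\qquad∎$$

**Corollary 9.** *Let $4\log_2n\le k\le\sqrt n/K^5$, and let $C$ be uniform. Detecting the clique with constant advantage requires more than $n/(kK^{10})$ rounds of one-bit broadcast, and $O((n/k)\log n)$ rounds suffice.*

*Proof.* The lower bound is Theorem 8. The upper bound is the known sampling protocol. The first $m=\min(n,\lceil20(n/k)\log_2n\rceil)$ players publish their arcs into $[m]$. Under $\mathbb P_1$, the set $[m]$ contains at least $3\log_2n$ clique vertices with probability $1-o(1)$. Under $\mathbb P_0$, a union bound shows that a clique of this size exists with probability $o(1)$. ∎

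With $B$-bit messages, both bounds are divided by $B$. The lower bound also applies to finding the clique, since a claimed clique can be checked in one more round.

**Corollary 10.** *Let $k\le\sqrt n/K^6$. Let $M$ be a uniform $n\times n$ zero-one matrix, possibly with a uniformly random $k\times k$ submatrix reset to ones. An algorithm adaptively queries products $Mx$, for integer vectors $x$ with polynomially bounded entries. To detect the submatrix with constant advantage, it needs at least $n/(kK^{11})$ queries.*

*Proof.* Apply Theorem 8 on $2n$ vertices, with $C$ the union of independent uniform $k$-subsets of the two halves. This prior satisfies (1). The arcs from the first half to the second form $M$. Each query is answered by $O(\log n)$ bits from each player in the first half. ∎

## 7 Conclusion

Below the square-root threshold, interaction cannot spread the cost of sampling across the players. The per-player cost of detection is $n^{1\pm o(1)}/k$, although the average cost is only $\tilde O(n/k^2)$. The separation between per-user and average constraints found in [BHM12] thus also holds for planted clique, under full interaction.

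Two questions are not answered here. The first is whether the factor $e^{O(\sqrt{\log n})}$ can be made polylogarithmic. The second is whether the bound $n/k$ persists when both endpoints of an undirected edge know it. That would also cover matrix-vector queries to a symmetric matrix. Our proof uses the independence of the rows given $C$, so it covers undirected graphs only when each edge is assigned to one fixed endpoint.

## Appendix A: Maxima over a Random Set

We complete the proof of Lemma 4. The first estimate is the Giné–Zinn symmetrization argument [GZ84]. The second follows the cut-norm estimate of Rudelson and Vershynin [RV07].

**Seminorms.** Write $N(y)=\max_{g\in\mathcal D}\langle g,y\rangle$, with $\mathcal D$ compact and symmetric. Then
$$\max_{y\in[-1,1]^W}N(y)=\max_g\sum_{v\in W}|g_v|\le q\max_g\|g\|_1+\max_g\sum_v(1_W(v)-q)|g_v|.$$
By symmetrization, the last term has mean at most $2\,\mathbb E\max_g\sum_v\xi_v|g_v|$. The contraction principle [LT91, proof of Theorem 4.12], applied given $W$, replaces $|g_v|$ by $g_v$. Hence
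$$\mathbb E\max_{y\in[-1,1]^W}N(y)\le q\max_{\|y\|_\infty\le1}N(y)+2\,\mathbb EN(\xi).\tag{15}$$
The coordinates in $S$ add at most $L\max_vN(e_v)$. This proves (a).

**Quadratic forms.** Let $B\subseteq S\cup W$. The pairs that meet $S$ contribute at most
$$L^2h+2\sum_{v\in S}\sum_{v'\in W}|H(v,v')|.$$
This has mean at most $(L^2+2Lq\sqrt n)h\lesssim h$.

It remains to treat $B\subseteq W$. For a uniformly random bipartition $(V_1,V_2)$ of $V$, the zero diagonal gives
$$1_B^\top H1_B=4\,\mathbb E\,1_{B\cap V_1}^\top H1_{B\cap V_2}.$$
Given the bipartition, $W\cap V_1$ and $W\cap V_2$ are independent, and can be enlarged to independent copies $W,W'$. Apply (15) first in $x$, and then in $y$:
$$\begin{aligned}\mathbb E\max_{x\in[-1,1]^W,\ y\in[-1,1]^{W'}}x^\top Hy&\le q\,\mathbb E\max_{y\in[-1,1]^{W'}}\|Hy\|_1+2q\,\mathbb E\|H\xi\|_1\\&\le q^2n\|H\|+4q\,\mathbb E\|H\xi\|_1.\end{aligned}$$
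Since $\mathbb E\|H\xi\|_1\le\sqrt{nq}\,\|H\|_F$, part (c) follows. ∎

## Appendix B: Stable States and the Energy Inequality

*Proof of Lemma 5.* Write $b^\circ=b_{I\setminus P}$. Let $E\subsetneq A$ be nonempty, with relative size $\alpha$ and mean $b+\Delta$. Then
$$\Psi(E,P)-\Psi(A,P)=4\ln(1/\alpha)-2\langle b^\circ,\Delta\rangle-\|\Delta\|_2^2.\tag{16}$$
The complement $A\setminus E$ has mean $b-\rho\Delta$, where $\rho=\alpha/(1-\alpha)$. Stability applied to the complement gives $0\le4\ln(1+\rho)+2\rho\langle b^\circ,\Delta\rangle$. Hence $\langle b^\circ,\Delta\rangle\ge-2$, and (16) yields (iv). Since (16) is nonnegative, we also get $\|\Delta\|_2^2\le4\ln(e/\alpha)$. Taking $E=\{\langle y,Y-b\rangle\ge t\}$ gives (i).

For (ii), the rows of $H$ indexed by $P$ vanish. For $v\notin P$, pin $v$ to its random value $Y_v$, and average the change in each term of $\Psi$.

- By Pinsker's inequality, $D$ decreases by at least $b_v^2/2$.
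- The term $\gamma^2|P|$ increases by $\gamma^2$.
- The term $\|b^\circ\|_2^2$ loses $b_v^2$, and gains $\sum_{v'\ne v}\operatorname{Var}(\mathbb E[Y_{v'}\mid Y_v])\ge\sum_{v'}H(v,v')^2$.

Stability gives $0\le\gamma^2-b_v^2-\sum_{v'}H(v,v')^2$, which proves (ii).

For (iii), integrating (i) bounds the variance in every unit direction by $8e<22$. So the eigenvalues of $H$ lie in $[-1,22]$. Consequently,
$$\mathbb E\,Y^\top HY=\|H\|_F^2+b^{\circ\top}Hb^\circ\ge\|H\|_F^2-2D.$$
On the unpinned coordinates, the law of $Y$ has density at most $e^D$ with respect to the uniform law. Jensen's inequality and Hanson–Wright, with $\lambda=c/22$, give
$$\lambda\big(\|H\|_F^2-2D\big)\le D+\lambda\|H\|_F^2/22.$$
Thus $\|H\|_F^2=O(D)=O(\Psi)$. ∎

*Proof of Lemma 2.* Let
$$\rho_j=\mathbb E\Big[\sum_{i\ge j}a_i\,\Big|\,\mathcal F_j\Big]=\mathbb E[\Phi_r-\Phi_{j-1}\mid\mathcal F_j].$$
W.o.p., $\rho_j\le3\theta$ for all $j$. Put $a_j'=a_j\mathbf 1\{\rho_i\le3\theta\text{ for all }i\le j\}$. Then $a'_j$ is $\mathcal F_j$-measurable, and $\mathbb E[\sum_{i\ge j}a'_i\mid\mathcal F_j]\le3\theta$ always. Conditioning successively, from the last index to the first, gives
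$$\mathbb E\Big(\sum_ja'_j\Big)^L\le L!\sum_{j_1\le\dots\le j_L}\mathbb E\,a'_{j_1}\cdots a'_{j_L}\le L!\,(3\theta)^L.$$
So $\sum_ja_j'>9L\theta$ has probability at most $3^{-L}$. Finally, w.o.p. $a_j'=a_j$ for all $j$. ∎

## References

- [ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- [BHM12] S. Banerjee, N. Hegde, L. Massoulié. The price of privacy in untrusted recommendation engines. arXiv, July 2012.
- [CG19] L. Chen, O. Grossman. Broadcast congested clique: planted cliques and pseudorandom generators. *PODC*, 2019. arXiv:1905.07780.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.
- [FKNP21] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021. arXiv:1910.13433.
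- [Fre75] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- [Gar73] A. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.
- [GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- [GPW17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- [GZ84] E. Giné, J. Zinn. Some limit theorems for empirical processes. *Annals of Probability*, 1984.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
- [RS20] M. Rácz, B. Schiffer. Finding a planted clique by adaptive probing. *ALEA*, 2020. arXiv:1903.12050.
- [RV07] M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 2007.
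- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- [RWYZ21] C. Rashtchian, D. Woodruff, P. Ye, H. Zhu. Average-case communication complexity of statistical problems. *COLT*, 2021. arXiv:2107.01335.
- [SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
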